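# Learning the heavy components of a Gaussian mixture with a long tail

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider independent samples from a mixture of standard Gaussians in $\mathbb R^d$ whose centers are at distance at least $\Delta$ from one another. There is no bound on the number of components and no lower bound on their weights. We ask for the centers and weights of all components of weight at least $1/k$, and we forbid reporting a center where there is none. We show that, up to a factor polynomial in $d$, the sample complexity and the time complexity of this task are both
$$\exp\Theta\left(\ln k+\frac{\ell^2}{\Delta^2}+\Big(\frac{d\,\ell^4}{\Delta^4}\Big)^{1/3}\right),\qquad \ell=\min\{d,\ln k\}.$$
For $\ln k\le d\le \mathrm{poly}(k)$, the separation needed for polynomial learnability is therefore of order $(d\log k)^{1/4}$, whereas it is $\sqrt{\log k}$ for a mixture of $k$ equally weighted components. The fourth-root separation of classical distance-based clustering is thus information-theoretically necessary once light components are allowed, even if their total weight is only $k^{-0.99}$. Our algorithms are Fourier analytic, and they run in polynomial time at every constant multiple of the critical separation, however small.

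## 1 Introduction

Recovering the parameters of a mixture of spherical Gaussians from samples is one of the basic problems of unsupervised learning. The usual guarantees concern a mixture of $k$ components, all of comparable weight. A population often consists instead of a few large groups and a very long tail of small ones, and only the large groups are of interest.

Chakraborty and Narayanan [6] showed that a mixture with weights of order $1/k$ can be learned in polynomial time at separation $c\sqrt d$, for any constant $c>0$, when $d=O(\log k)$. They deconvolve the mixture in the Fourier domain and locate the spikes of the result. Their separation requirement does not depend on the number of components, and the deconvolution ensures that no false spike is reported. This suggests a question:

*At what separation can the running time also be made independent of the number of components, so that it depends only on the weight of the components we wish to find?*

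To state the problem, let $\gamma$ be the standard Gaussian density on $\mathbb R^d$. Let $\nu=\sum_j w_j\delta_{y_j}$ be a probability measure with any finite number of atoms. The mixture $\mu=\gamma\star\nu$ is *$\Delta$-separated* if $\|y_i-y_j\|\ge\Delta$ for $i\ne j$. (In [6], the letter $\Delta$ denotes a normalized separation.) The learner knows $\Delta$ and a threshold $k$, and receives independent samples from $\mu$.

A list of pairs $(\hat y,\hat w)$ is **$k$-correct** if its entries can be matched to distinct components $(y_j,w_j)$ so that
$$\|\hat y-y_j\|\le \Delta/k,\qquad |\hat w-w_j|\le w_j/k,$$
and every component with $w_j\ge 1/k$ is matched. Any other inverse-polynomial accuracy is obtained by replacing $k$ with a power of $k$.

**Main Theorem.** *There are absolute constants $k_0,C,c>0$ such that the following holds for all $k\ge k_0$, $d\ge1$ and $\Delta>0$. Put $\ell=\min\{d,\ln k\}$ and*
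$$\Psi=\ln k+\frac{\ell^2}{\Delta^2}+\Big(\frac{d\,\ell^4}{\Delta^4}\Big)^{1/3}.$$

1. *A randomized algorithm, given $d\,e^{C\Psi}$ samples from any $\Delta$-separated mixture, returns a $k$-correct list with probability at least $9/10$, using $d^3e^{C\Psi}$ operations.*
2. *Every algorithm that returns a $k$-correct list with probability at least $2/3$ on all $\Delta$-separated mixtures needs at least $e^{c\Psi}$ samples. This many are needed even to decide whether the origin is a center of weight at least $1/k$ or is at distance at least $\Delta$ from every center.*

Solving $\Psi=O(\ln k)$ for $\Delta$ answers the question.

**Corollary.** *Let $d\le \mathrm{poly}(k)$. A $k$-correct list can be computed from $\mathrm{poly}(k)$ samples if and only if*
$$\Delta=\Omega\Big(\min\Big\{\frac{d}{\sqrt{\log k}},\ (d\log k)^{1/4}\Big\}\Big),$$
*and in that case $\mathrm{poly}(k)$ time suffices.*

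The two expressions meet at $d=\log k$, $\Delta=\sqrt d$, which is the regime of [6]. At the other extreme, if $k$ and $\Delta$ are fixed and $d\to\infty$, the complexity is $\exp\Theta(d^{1/3})$.

### 1.1 Earlier works

Dasgupta [8] learned mixtures at separation about $\sqrt d$. Dasgupta and Schulman [9] and Arora and Kannan [3] reduced this to about $d^{1/4}$. Vempala and Wang [23] replaced $d$ by $\min\{d,k\}$ through a spectral projection.

Regev and Vijayaraghavan [22] proved that $\sqrt{\log k}$ is the critical separation for polynomial sample complexity when $d=\Omega(\log k)$. Liu and Li [17] reached separation $(\log k)^{1/2+c}$ in polynomial time; see also [11]. Density estimation is possible in polynomial time without any separation [14]. All these bounds depend on the total number of components or on the smallest weight.

In low dimension, the closest work is that of Qiao, Guruganesh, Rawat, Dubey and Zaheer [20]. For uniform mixtures with $d=O(\log k/\log\log k)$, they located the threshold $d/\sqrt{\log k}$ up to a doubly logarithmic factor. That branch of the Corollary is theirs in this case. We remove the extra factor, the restriction on $d$, and the assumptions on the weights. Our lower bound, unlike theirs, uses unequal weights.

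Another approach treats the light components as adversarial outliers, as in list-decodable estimation [7, 12, 13]. The output then contains an approximation of each heavy center, but it may also contain spurious points. Against an adversary this is unavoidable, and the weights are not identifiable. In our problem $\nu$ is identifiable, and we determine the cost of excluding spurious points.

Our formulation follows *population recovery* [15], which asks for the heavy strings of an arbitrary distribution on $\{0,1\}^d$ from corrupted samples. For bit-flip noise, Polyanskiy, Suresh and Wu [19] and De, O'Donnell and Servedio [10] proved that its sample complexity is $\exp\Theta(d^{1/3}\log^{2/3}k)$ for large $d$. The mechanism behind our cube root, analytic continuation from a short arc, comes from their work. Population recovery has no separation parameter, and its heavy strings are found one coordinate at a time. Our search in $\mathbb R^d$ uses a different argument.

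| Reference | Components | Separation and regime | Guarantee |
|---|---|---|---|
| [6] | at most $k$, comparable weights | $c\sqrt d$, $d=O(\log k)$ | polynomial time |
| [22] | $k$, equal weights | $C\sqrt{\log k}$ | polynomial samples |
| [17] | $k$, weights at least $1/\mathrm{poly}(k)$ | $(\log k)^{1/2+c}$ | polynomial time |
| [20] | $k$, equal weights | about $d/\sqrt{\log k}$, $d=O(\frac{\log k}{\log\log k})$ | polynomial time |
| This paper | any number, any weights | every $\Delta$ and $d$ | $e^{\Theta(\Psi)}$ up to $\mathrm{poly}(d)$ |

### 1.2 Our contributions

1. We show that a tail of light components raises the critical separation from $\sqrt{\log k}$ to $(d\log k)^{1/4}$. This happens even though the light components are standard Gaussians and obey the same separation condition.
2. We give algorithms whose running time matches the sample lower bound, up to the constant in the exponent and a factor $d^3$, for every dimension and separation.

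### 1.3 Organization of the paper

Section 2 describes the ideas, and Section 3 fixes conventions. Sections 4 and 5 give the algorithms for high and low dimension. Section 6 contains the lower bounds. Sections 7 and 8 discuss consequences and open problems. The proofs are in the appendices.

## 2 Outline of techniques used

As in [6], we use Monte-Carlo integration over a truncated range of frequencies to evaluate a mixture with the same centers and smaller variance. A cutoff in $d$-dimensional frequency space makes this cost $e^{\Omega(d)}$. We work instead with the Fourier transform of a single variable, the squared distance from the query point. Frequencies up to $T$ can be estimated at cost $e^{O(dT^2)}$. A Carleman-type formula (see [1]) extrapolates from them to the deconvolved mixture. Balancing the two costs gives the cube root.

To locate a heavy center, we average $m$ samples. With probability at least $k^{-m}$, all of them come from that center. The average may still be much farther than $\Delta$ from the center. Its error points in a random direction, however, so the correct center dominates the deconvolved mixture there. One posterior-mean step, in the spirit of Tweedie's formula [16], then lands very near the center.

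When $d<\ln k$, we use a filter adapted to the data, which nearly vanishes at all centers but one. It is the solution of a generalized eigenvalue problem. This is related to Capon's filter [5] and to the matrix pencil method [18]. We discretize it with random frequencies [21].

Section 6.1 of [6] observes that centers spread over a sphere can create a maximum of the density at the sphere's center. We use many concentric spheres to imitate an actual component there. Their radii and masses come from Chebyshev moment matching, a standard tool for lower bounds (see [25]). A second construction starts from a counting argument, as in [2, 20, 22], and then concentrates the resulting measure on one atom.

## 3 Preprocessing & Reduction

**Convention.** Throughout, $L=\ln k$ and $\epsilon=k^{-10}$. We assume that $k$ exceeds a sufficiently large absolute constant. Implied constants are absolute. An operation is a real arithmetic operation, a comparison, an evaluation of an elementary function, or a draw of a uniform random number.

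For the upper bound we may assume
$$\Delta^2\le dL. \tag{1}$$
Indeed, a larger $\Delta$ can be replaced by $\sqrt{dL}$. This preserves separation and only strengthens the accuracy requirement, and the new value of $\Psi$ is at most $3L$.

For the lower bound, consider the following two hypotheses about a $\Delta$-separated mixture:

- $H_+$: the origin is a center of weight at least $1/k$;
- $H_-$: every center has norm at least $\Delta$.

Let $n^*$ be the least number of samples with which some test is correct with probability at least $2/3$ under both. A $k$-correct list contains a point of norm less than $\Delta/2$ under $H_+$, and contains none under $H_-$. So it suffices to bound $n^*$ from below.

## 4 Analysis in the regime $d\ge\ln k$

### 4.1 Deconvolution

Set
$$\lambda=\frac{80L}{\Delta^2},\qquad \Phi(x)=\sum_jw_je^{-\lambda\|x-y_j\|^2/2}.$$
Up to normalization, $\Phi$ is the mixture with its variance changed to $1/\lambda$. The next lemma approximates a decaying exponential by a function with very low frequencies. It is proved in Appendix B.1.

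**Lemma 1.** *Let $0<\eta\le1$ and $A\ge1$. There is a function $\phi:(-\eta,\eta)\to\mathbb C$, given by an elementary formula, with $|\phi|\le2e^{4A/\eta}$ and the following property. If $s$ is uniform on $(-\eta,\eta)$, then*
$$\big|\mathbb E[\phi(s)e^{-isv}]-e^{-v}\big|\le O(Ae^{-A})\,\frac{1+e^{-4v}}{1+|v|}\qquad\text{for all }v\in\mathbb R.$$

We apply it with
$$T=\min\Big\{\frac14,\frac\lambda2,\Big(\frac{L\lambda}{d}\Big)^{1/3}\Big\},\quad b=4T^2,\quad \kappa=\lambda-b,\quad \eta=\frac T\kappa,\quad A=11L.$$
Here $b\le T\le\lambda/2\le\kappa$, so $\eta\le1$. Put $z=b+i\kappa s$ and $P(v)=\mathbb E[\phi(s)e^{-zv}]$.

Apply the lemma at $\kappa v$ and multiply by $e^{-bv}$. Since $e^{-\beta v}\le1+e^{-4\lambda v}$ for $0\le\beta\le4\lambda$, we obtain
$$|P(v)-e^{-\lambda v}|\le\epsilon\,\frac{1+e^{-4\lambda v}}{1+\lambda|v|}\qquad(v\in\mathbb R). \tag{2}$$

### 4.2 Monte-Carlo and access to the deconvolved mixture

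Let $X\sim\mu$ be independent of $s$. For $x\in\mathbb R^d$ and $0\le\tau\le2d$, define
$$K_{x,\tau}=\phi(s)\,e^{z\tau}(1-z)^{-d/2}\exp\Big(-\frac{z}{1-z}\frac{\|X-x\|^2}{2}\Big),\qquad \mathbf K_{x,\tau}=\frac{X-x}{1-z}\,K_{x,\tau}.$$
The following is proved in Appendix B.2.

**Proposition 2.** *With $V_j=\|y_j-x\|^2/2$,*
$$\mathbb EK_{x,\tau}=\sum_jw_jP(V_j-\tau),\qquad \mathbb E\mathbf K_{x,\tau}=\sum_jw_j(y_j-x)P(V_j-\tau).$$
*Moreover, $|K_{x,\tau}|\le M$ and $\|\mathbf K_{x,\tau}\|\le M/T$, where $M=e^{O(\Psi)}$. Also $L\lambda/T=O(\Psi)$.*

In particular, (2) gives
$$|\mathbb EK_{x,0}-\Phi(x)|\le2\epsilon. \tag{3}$$

### 4.3 An observation

At an average of a few samples, $\Phi$ may be far smaller than $\epsilon$, and (3) then says nothing useful. The offset $\tau$ compensates for this. Let
$$m=\lceil8\lambda\rceil,\qquad \mathcal T=\lambda^{-1}\mathbb Z\cap[0,2d].$$
Call $x$ an *anchor* for a center $y$ if $\|x-y\|\le2\sqrt d$ and some $\tau\in\mathcal T$ satisfies
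$$|\mathbb EK_{x,\tau}|\ge\frac1{7k},\qquad \big\|\mathbb E[\mathbf K_{x,\tau}-(y-x)K_{x,\tau}]\big\|\le12\epsilon\Delta. \tag{4}$$
At an anchor, the point $x+\mathbb E\mathbf K_{x,\tau}/\mathbb EK_{x,\tau}$ is very close to $y$. The next lemma is proved in Appendix B.3.

**Lemma 3.** *Let $y$ be a center of weight at least $1/(2k)$. The average of $m$ independent samples from $N(y,I)$ is an anchor for $y$ with probability at least $1/2$.*

### 4.4 High-dimensional learning algorithm

**Algorithm 1 (AverageAndCorrect).** Let $n=\lceil de^{C_1\Psi}\rceil$, where $C_1$ is a large absolute constant.

1. Form $J=\lceil4(2k)^mL\rceil$ points $x$, each the average of $m$ fresh samples.
2. Draw $n$ fresh pairs $(X,s)$. For every $x$ from Step 1 and every $\tau\in\mathcal T$, compute the empirical means $\hat a$ of $K_{x,\tau}$ and $\hat{\mathbf a}$ of $\mathbf K_{x,\tau}$. If $\hat a\neq0$, record the candidate $q=x+\Re(\hat{\mathbf a}/\hat a)$.
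3. Draw $n$ further pairs. For each candidate $q$, let $\hat w(q)$ be the real part of the empirical mean of $K_{q,0}$. Discard $q$ if $\hat w(q)<3/(4k)$.
4. While candidates remain, output the pair $(q,\hat w(q))$ with the largest $\hat w(q)$, and discard all candidates at distance less than $\Delta/2$ from $q$.

The analysis is in Appendix C.1.

**Proposition 4.** *For $d\ge L$, Algorithm 1 returns a $k$-correct list with probability at least $1-5/k$. It uses $de^{O(\Psi)}$ samples and $d^3e^{O(\Psi)}$ operations.*

## 5 Analysis in the regime $d\le\ln k$

Here $2^d\le k$ and $\Psi=\Theta(L+d^2/\Delta^2)$.

### 5.1 Isolating a center

Put $R=128d/\Delta$. Let $\xi$ be the sum of four independent uniform points of the ball of radius $R/4$ about the origin. Define $W(u)=\mathbb Ee^{i\xi\cdot u}$.

Draw $N=\lceil k^{25}\rceil$ independent copies $\xi_1,\dots,\xi_N$ of $\xi$. For $\alpha\in\mathbb C^N$, set
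$$g_\alpha(u)=N^{-1/2}\sum_{r=1}^N\alpha_re^{i\xi_r\cdot u}.$$
By Cauchy–Schwarz, $|g_\alpha|\le\|\alpha\|$, and $g_\alpha$ is $R\|\alpha\|$-Lipschitz. The following is proved in Appendix B.4.

**Lemma 5.** *(a) We have $0\le W\le1$. Also $W(u)\ge2^{-d}$ if $\|u\|\le\Delta/128$, and $W(u)\le2^{-d-5}$ if $\|u\|\ge\Delta/2$.*

*(b) With probability at least $1-4/k$, every center $y$ of weight $w\ge k^{-4}$ admits a vector $\alpha^*$ with*
$$\|\alpha^*\|\le2,\qquad w|g_{\alpha^*}(y)-1|^2+\sum_{y_j\ne y}w_j|g_{\alpha^*}(y_j)|^2\le\epsilon^2.$$

### 5.2 Access to the filtered mixture

For a real function $f$, consider the Hermitian form
$$Q_f(\alpha)=\sum_jw_jf(y_j)|g_\alpha(y_j)|^2.$$
Given $x$, we use the functions $1$, $W_x(u)=W(u-x)$, and $f_{x,t}(u)=\sin((u_t-x_t)/\Delta)$ for $1\le t\le d$. The next proposition is proved in Appendix B.5.

**Proposition 6.** *For each of these functions $f$ and each $0<\beta<1/2$, one can compute a Hermitian form $\hat Q_f$ such that, with probability at least $1-\beta$,*
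$$|\hat Q_f(\alpha)-Q_f(\alpha)|\le\epsilon^2\|\alpha\|^2\qquad\text{for all }\alpha.$$
*This takes $e^{O(\Psi)}\ln(1/\beta)$ samples and operations.*

### 5.3 Low-dimensional learning algorithm

**Algorithm 2 (FilterSpikes).**

1. Draw $\xi_1,\dots,\xi_N$. Draw $J=\lceil4kL\,e^{128(d+d^2/\Delta^2)}\rceil$ points $x=X+U$. Here $X\sim\mu$, and $U$ is independent and uniform in the ball of radius $2\sqrt d+\Delta/128$.
2. For each $x$, estimate the $d+2$ forms above, with $\beta=1/(kJ(d+2))$.
3. For each $x$, find $\alpha$ that maximizes $\hat Q_{W_x}(\alpha)$ to within $\epsilon$, subject to $\hat Q_1(\alpha)+\epsilon\|\alpha\|^2=1$. This is a generalized eigenvalue problem of size $N$.
4. Accept $x$ if $\hat Q_{W_x}(\alpha)\ge2^{-d-1}$ and $\|\alpha\|\le k$. In that case record
$$\hat y_t=x_t+\Delta\arcsin\hat Q_{f_{x,t}}(\alpha)\quad(1\le t\le d),\qquad \hat w=|g_\alpha(\hat y)|^{-2}.$$
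5. Output the recorded pairs one at a time, skipping any whose $\hat y$ lies within $\Delta/2$ of a point already output.

The analysis is in Appendix C.2.

**Proposition 7.** *For $d\le L$, Algorithm 2 returns a $k$-correct list with probability at least $1-6/k$. It uses $e^{O(\Psi)}$ samples and operations.*

Propositions 4 and 7 prove part 1 of the Main Theorem.

## 6 False spikes

The first lower bound uses light centers on concentric spheres. It is proved in Appendix B.6.

**Proposition 8.** *Let $B=L^2/\Delta^2$ and $D=\lfloor(dB^2)^{1/3}/10\rfloor$. If $B\le d$ and $D\ge L$, then $n^*\ge\frac13e^{D/4}$.*

The second uses a subspace of logarithmic dimension. It is proved in Appendix B.7.

**Proposition 9.** *Let $p=\min\{d,\lfloor L/9\rfloor\}$. If $p\ge3000\Delta^2$, then $n^*\ge\frac13\exp\big(p^2/(9000\Delta^2)\big)$.*

To deduce part 2 of the Main Theorem, we bound each term of $\Psi$ by $O(\ln n^*)$.

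- **First term.** Take $\|y\|=\Delta$. The mixtures with mixing measures $\delta_y$ and $(1-\frac1k)\delta_y+\frac1k\delta_0$ are within total variation distance $1/k$. Hence $n^*\ge k/3$.
- **Second term.** We have $p\ge\ell/18$. Either Proposition 9 applies, or $\ell^2/\Delta^2=O(p)=O(L)$.
- **Third term.** It equals $d^{1/3}(\ell^2/\Delta^2)^{2/3}$. If $d\le\max\{L,\ell^2/\Delta^2\}$, it is at most the larger of the first two terms. Otherwise $\ell=L$ and $B<d$. Then either Proposition 8 applies, or the term is $O(L)$.

## 7 Discussions

### 7.1 How small may the tail be?

Fix $0<\beta<1$. The lower bound remains true, with constants depending on $\beta$, if the components of weight less than $1/k$ are promised to have total weight at most $k^{-\beta}$.

To see this, take the hard instances for the threshold $k^{1-\beta}$ and multiply their weights by $k^{-\beta}$. Put the remaining mass on one fixed distant center. Samples from the new mixture can be simulated from samples of the old one, so the new test is at least as hard. Replacing $k$ by $k^{1-\beta}$ multiplies $\Psi$ by a factor of at least $(1-\beta)^2$.

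The tail need not have very many components either. The instances of Proposition 8 have at most $e^{D/2}+2$. This is only slightly superpolynomial in $k$ when $\Delta$ is slightly below the critical order.

### 7.2 Why is list decoding not enough?

In the test of Section 3, the location of the possible center is given. The difficulty lies entirely in deciding whether a component is present there. Knowing a short list of candidates, as supplied by [7, 12, 13], therefore does not help below the critical separation.

## 8 Conclusion and open problems

We have determined, up to the constant in the exponent and a polynomial factor in $d$, the cost of learning the heavy components of a separated Gaussian mixture. The constants in our upper and lower bounds are far apart, and we have made no attempt to make the algorithms practical.

It would be interesting to find the sharp constant in the cube-root regime. One may also ask for the complexity when a bound on the total number of components is given as a further parameter. An answer would interpolate between our theorem and that of [22].

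## Appendix A. Technical Discussions

### A.1 Standard facts

**Concentration.** Take the empirical mean of $n$ independent copies of a complex random variable of modulus at most $M$. By Hoeffding's inequality, it differs from its expectation by more than $t$ with probability at most $4e^{-nt^2/(4M^2)}$. For random vectors of norm at most $M$, Chebyshev's inequality gives the bound $M^2/(nt^2)$.

**Spherical caps** ([4, Lemma 2.2]). Two independent uniform directions in $\mathbb R^d$ make an angle less than $60^\circ$ with probability at most $e^{-d/8}$.

**Bessel functions** ([24]). Let $a=d/2$. At a frequency of norm $t$, the characteristic function of the uniform distribution on the unit ball is
$$\mathsf j(t)=\Gamma(a+1)(2/t)^aJ_a(t)=\prod_{r\ge1}(1-t^2/j_{a,r}^2).$$
Here $|J_a(t)|\le1$. The positive zeros satisfy $j_{a,r}>a$ and $\sum_rj_{a,r}^{-2}=1/(4(a+1))$.

### A.2 Packing

**Lemma 10.** *If $S\subset\mathbb R^p$ is $\Delta$-separated and $y\in S$, then $\sum_{y'\in S\setminus\{y\}}(\Delta/\|y'-y\|)^{2p}\le10^p$.*

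*Proof.* By comparison of volumes, at most $(2^{i+2}+1)^p\le5^p2^{ip}$ points have distance from $y$ in $[2^i\Delta,2^{i+1}\Delta)$. So the sum is at most $5^p\sum_{i\ge0}2^{-ip}\le10^p$. ∎

### A.3 Distance between mixtures

**Lemma 11.** *For a compactly supported finite signed measure $\sigma$,*
$$\|\gamma\star\sigma\|_{L^1}^2\le\iint e^{y\cdot y'}\,d\sigma(y)\,d\sigma(y').$$

*Proof.* By Cauchy–Schwarz, the left side is at most $\int((\gamma\star\sigma)/\gamma)^2\gamma$. The ratio at $x$ equals $\int e^{x\cdot y-\|y\|^2/2}d\sigma(y)$. Expand the square and use $\int e^{x\cdot u}\gamma(x)\,dx=e^{\|u\|^2/2}$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

For $\zeta\notin[-i\eta,i\eta]$, define
$$h(\zeta)=\frac12\int_{-\eta}^{\eta}\frac{d\omega}{\zeta-i\omega}.$$
Direct computation gives
$$h'(\zeta)=-\frac{\eta}{\zeta^2+\eta^2},\qquad h(1)=\arctan\eta\ge\frac{\pi\eta}4,$$
and $0\le\Re h(\zeta)\le\min\{\pi/2,\ \eta/\Re\zeta\}$ when $\Re\zeta>0$.

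On the imaginary axis, $\Re h(is)=0$ for $|s|>\eta$. For $|s|<\eta$, the boundary value from the right is $h(is)=\frac\pi2-\frac i2\ln\frac{\eta+s}{\eta-s}$.

On the strip $0\le\Re\zeta\le4$, put
$$H(\zeta)=r(\zeta)\exp\Big(2A\Big(\frac{h(\zeta)}{h(1)}-1\Big)\Big),\qquad r(\zeta)=\frac{8(\zeta^2+\eta^2)}{(1+\eta^2)(1+\zeta)^3(1-\zeta)}.$$
The exponential factor has modulus at most $e^{4A/\eta}$. Thus $H$ is continuous up to the boundary, with $H(\pm i\eta)=0$, and it decays like $|\zeta|^{-2}$. Its only pole in the strip is at $1$, with residue $-1$. The residue theorem, applied to $H(\zeta)e^{-\zeta v}$, gives
$$e^{-v}=\frac1{2\pi}\int_{\mathbb R}H(is)e^{-isv}\,ds-\frac{e^{-4v}}{2\pi}\int_{\mathbb R}H(4+is)e^{-isv}\,ds. \tag{5}$$

Set $\phi(s)=\frac\eta\pi H(is)$. Since $|r(is)|\le4$ for $|s|<\eta$, we have $|\phi|\le2e^{4A/\eta}$. The part of the first term in (5) with $|s|<\eta$ equals $\mathbb E[\phi(s)e^{-isv}]$.

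It remains to bound the integrals over the two rays $\zeta=is$, $|s|>\eta$, and over the line $\zeta=4+is$. On these, $\Re h\le\eta/4\le h(1)/2$, so the exponential factor has modulus at most $e^{-A}$. Also $r$, $r'$ and $rh'/h(1)$ are all $O((1+s^2)^{-1})$ there, uniformly in $\eta$. For the last of these, the factor $\zeta^2+\eta^2$ in $r$ cancels the denominator of $h'$. Therefore
$$|H|+|H'|=O\Big(\frac{Ae^{-A}}{1+s^2}\Big).$$
So each of the three integrals is $O(Ae^{-A})$. Integration by parts shows that each is also $O(Ae^{-A}/|v|)$; there are no boundary terms, because $H(\pm i\eta)=0$. Substituting these bounds in (5) proves the lemma. ∎

### B.2 Proof of Proposition 2

Let $t=z/(1-z)$. Since $b=4T^2\le1/4$ and $|\Im z|\le T$, we have $3/4\le|1-z|\le1$ and
$$\Re t=\frac{b-|z|^2}{|1-z|^2}\ge2T^2.$$
For $Z\sim N(0,I)$ and $u\in\mathbb R^d$, completing the square gives
$$\mathbb Ee^{-t\|u+Z\|^2/2}=(1-z)^{d/2}e^{-z\|u\|^2/2},$$
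$$\mathbb E\big[(u+Z)e^{-t\|u+Z\|^2/2}\big]=(1-z)^{d/2+1}\,u\,e^{-z\|u\|^2/2}.$$
These identities hold for $t>0$ and extend analytically to $\Re t>0$. Take $u=y_j-x$, and average over $j$ and $s$. This gives both expectation formulas.

Next, $|e^{z\tau}|\le e^{2db}$ and $|1-z|^{-d/2}\le(1-b)^{-d/2}\le e^{db}$. Hence
$$|K_{x,\tau}|\le Me^{-T^2\|X-x\|^2},\qquad M=2\exp\big(44L\lambda/T+12dT^2\big).$$
The bound on $\mathbf K_{x,\tau}$ follows from $\frac43\rho e^{-T^2\rho^2}\le1/T$ for $\rho\ge0$. Finally, by the definition of $T$,
$$dT^2\le d^{1/3}(L\lambda)^{2/3},\qquad L\lambda/T\le4L\lambda+2L+d^{1/3}(L\lambda)^{2/3}.$$
Both are $O(\Psi)$, since $L\lambda=80L^2/\Delta^2$ and $\ell=L$. ∎

### B.3 Proof of Lemma 3

Write the average as $x=y+g$, where $g\sim N(0,I/m)$, and let $V=\|g\|^2/2$. For another center $y_j$, put $r_j=\|y_j-y\|\ge\Delta$. Then
$$v_j:=V_j-V=r_j^2/2-g\cdot(y_j-y)\ \sim\ N(r_j^2/2,\ r_j^2/m).$$
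By (2), for every $0\le\theta\le1/\lambda$,
$$|P(v+\theta)|\le G(v):=e^{-\lambda v}+\epsilon e^{-4\lambda v}+\frac{2\epsilon}{1+\lambda|v|}.$$

For $0\le\beta\le4\lambda\le m/2$, we have
$$\mathbb Ee^{-\beta v_j}=\exp\Big(-\frac{\beta r_j^2}2+\frac{\beta^2r_j^2}{2m}\Big)\le e^{-\beta r_j^2/4}.$$
In particular, Markov's inequality gives $\mathbb P[v_j\le r_j^2/8]\le e^{-\lambda r_j^2/8}$. It follows that
$$\mathbb EG(v_j)\le2e^{-\lambda r_j^2/8}+\frac{16\epsilon}{\lambda r_j^2}.$$

Put $u=r_j/\Delta\ge1$. Then $e^{-\lambda r_j^2/8}=\epsilon^{u^2}\le\epsilon/u$ and $\lambda r_j^2=80Lu^2$. So $u\,\mathbb EG(v_j)\le3\epsilon$. Consequently
$$S:=\sum_{y_j\ne y}w_j\frac{r_j}{\Delta}G(v_j)$$
has mean at most $3\epsilon$. Also $\mathbb EV\le d/2$. By Markov's inequality, with probability at least $1/2$ we have both $S\le12\epsilon$ and $V\le2d$.

On this event $\|x-y\|\le2\sqrt d$. Choose $\tau\in\mathcal T$ with $\theta=V-\tau\in[0,1/\lambda)$. By (2), $|P(\theta)|\ge e^{-1}-2\epsilon\ge1/3$. Proposition 2 now gives
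$$|\mathbb EK_{x,\tau}|\ge\frac1{6k}-S\ge\frac1{7k}$$
and
$$\big\|\mathbb E[\mathbf K_{x,\tau}-(y-x)K_{x,\tau}]\big\|=\Big\|\sum_{y_j\ne y}w_j(y_j-y)P(v_j+\theta)\Big\|\le\Delta S\le12\epsilon\Delta.\qquad ∎$$

### B.4 Proof of Lemma 5

(a) In the notation of Appendix A.1, $W(u)=\mathsf j(32d\|u\|/\Delta)^4\in[0,1]$. Since $\Gamma(a+1)\le(2a)^a$, we have $|\mathsf j(t)|\le(2d/t)^{d/2}$. Therefore
$$W(u)\le\Big(\frac{\Delta}{16\|u\|}\Big)^{2d}. \tag{6}$$
For $\|u\|\ge\Delta/2$, this is at most $64^{-d}\le2^{-d-5}$.

If $\|u\|\le\Delta/128$, the argument $t$ of $\mathsf j$ is at most $a/2$. Use the product formula and the inequality $1-v\ge e^{-2v}$ on $[0,1/4]$. They give $\mathsf j(t)\ge e^{-t^2/(2(a+1))}\ge e^{-a/8}$. So $W(u)\ge e^{-d/4}\ge2^{-d}$.

(b) The symmetric matrix $(W(y_i-y_j))_{i,j}$ has unit diagonal. By (6) and Lemma 10, its off-diagonal row sums are at most $(10/256)^d\le1/2$. By the Neumann series, its inverse has $\ell^1$ operator norm at most $2$. Hence there is a function
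$$g^*(u)=\sum_jb_jW(u-y_j),\qquad \sum_j|b_j|\le2,$$
that equals $1$ at $y$ and $0$ at every other center.

Write $g^*(u)=\mathbb E[\psi(\xi)e^{i\xi\cdot u}]$, where $\psi(\xi)=\sum_jb_je^{-i\xi\cdot y_j}$ has modulus at most $2$. Set $\alpha^*_r=\psi(\xi_r)/\sqrt N$. Then $\|\alpha^*\|\le2$, and $g_{\alpha^*}(u)$ is an empirical mean with expectation $g^*(u)$. Thus
$$\mathbb E\int|g_{\alpha^*}-g^*|^2\,d\nu\le4/N.$$
The integral exceeds $\epsilon^2$ with probability at most $4k^{-5}$. At most $k^4$ centers have weight at least $k^{-4}$, so a union bound finishes the proof. ∎

### B.5 Proof of Proposition 6

Each listed function has the form $f(u)=\mathbb E[\chi e^{i\omega\cdot u}]$, for an easily sampled pair with $|\chi|\le1$ and $\|\omega\|\le R$. For $W_x$, take $\omega=\xi$. For $f_{x,t}$, take $\omega$ to be $\pm1/\Delta$ times the $t$-th coordinate vector.

We have
$$Q_f(\alpha)=\frac1N\sum_{r,r'}\alpha_r\overline{\alpha_{r'}}\,I_{rr'},\qquad I_{rr'}=\int f(u)e^{i(\xi_r-\xi_{r'})\cdot u}\,d\nu(u).$$
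With $\zeta=\omega+\xi_r-\xi_{r'}$ and an independent $X\sim\mu$,
$$I_{rr'}=\mathbb E\big[\chi\,e^{i\zeta\cdot X+\|\zeta\|^2/2}\big].$$
This random variable is bounded by $e^{9R^2/2}=e^{O(\Psi)}$. By Hoeffding's inequality, $e^{O(\Psi)}\ln(1/\beta)$ samples estimate all $N^2$ entries to within $\epsilon^2$, with probability at least $1-\beta$.

The error in the form is then at most $\epsilon^2N^{-1}(\sum_r|\alpha_r|)^2\le\epsilon^2\|\alpha\|^2$. Taking the Hermitian part does not increase this error. ∎

### B.6 Proof of Proposition 8

*Concentric spheres.* Put $\rho=4D\Delta/L\ge4\Delta$. Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D$. Let $t_0,\dots,t_D$ be its extremal points in $[-1,1]$, mapped affinely onto $[\Delta^2,\rho^2]$. Let $q_0,\dots,q_D$ be the Lagrange basis polynomials for these nodes.

The numbers $q_j(0)$ alternate in sign, as do the extremal values $\pm1$ of $\mathsf T_D$. Interpolating the rescaled Chebyshev polynomial therefore gives
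$$\Lambda:=\sum_j|q_j(0)|=\mathsf T_D\Big(\frac{\rho^2+\Delta^2}{\rho^2-\Delta^2}\Big)\le\Big(\frac{\rho+\Delta}{\rho-\Delta}\Big)^D\le e^{3D\Delta/\rho}\le k.$$

Let $U_j$ be the uniform probability measure on the sphere $\|y\|^2=t_j$. Define
$$\sigma=\delta_0-\sum_jq_j(0)U_j.$$
Then $\int\|y\|^{2i}d\sigma=0$ for $0\le i\le D$. In particular, the positive and negative parts of $\sigma$ both have mass $(1+\Lambda)/2\le k$. Normalize them to probability measures $\nu_+$ and $\nu_-$. The first has an atom of mass at least $1/k$ at the origin. All remaining mass of either measure lies on the spheres.

For independent uniform directions $\theta,\theta'$,
$$\frac{\mathbb E(\theta\cdot\theta')^{2i}}{(2i)!}=\frac1{2^i\,i!\,d(d+2)\cdots(d+2i-2)},$$
and the odd moments vanish. Expanding the exponential in Lemma 11 gives
$$\|\gamma\star(\nu_+-\nu_-)\|_{L^1}^2\le4\sum_{i>D}\frac{\rho^{4i}}{2^i\,i!\,d^i}\le4\sum_{i>D}\Big(\frac{e\rho^4}{2Dd}\Big)^i\le4e^{-D}.$$
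The last step uses $e\rho^4/(2Dd)=128eD^3/(dB^2)\le0.128e<1/e$. Thus $\gamma\star\nu_+$ and $\gamma\star\nu_-$ are within total variation distance $e^{-D/2}$.

*Separated centers.* Let $N_1=\lceil e^{D/2}\rceil$. In each of $\nu_\pm$, keep the atom at the origin, if there is one. Replace the rest of the measure by $N_1$ equally weighted points, drawn independently from its normalization.

The directions of these points are independent and uniform. Since $B\le d$, we have $D\le d/10$. The probability that two directions make an angle less than $60^\circ$ is therefore at most
$$\binom{N_1}2e^{-d/8}\le e^{D-d/8}\le e^{-d/40}\le\frac1{18},$$
where we used $d\ge10D\ge10L$. Outside this event, two points of norms $r,r'\ge\Delta$ have squared distance at least $r^2+r'^2-rr'\ge rr'\ge\Delta^2$. The random mixture is then $\Delta$-separated and satisfies $H_\pm$.

*Indistinguishability.* Generate $n$ samples from the random mixture as follows. For each sample, draw a uniform index in $\{1,\dots,N_1\}$, and independently decide whether to use the origin or the point with that index. Conditional on the indices being distinct, and averaged over the random points, the samples have law exactly $(\gamma\star\nu_\pm)^{\otimes n}$. The indices fail to be distinct with probability at most $n^2/(2N_1)$.

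A test that is correct with probability $2/3$ under both hypotheses must therefore satisfy
$$\frac13-\frac2{18}\le\frac{n^2}{N_1}+ne^{-D/2}\le2n^2e^{-D/2}.$$
This gives $n\ge\frac13e^{D/4}$. ∎

### B.7 Proof of Proposition 9

Let $s$ be the largest odd integer not exceeding $p/(3000\Delta^2)$. Then $s\ge p/(9000\Delta^2)$. Let $S$ be a maximal $\Delta$-separated subset of a ball of radius $14s\Delta$ in $\mathbb R^p\subseteq\mathbb R^d$. The balls of radius $\Delta$ about its points cover that ball, so $|S|\ge(14s)^p$.

The polynomials of degree at most $4ps$ in $p$ variables form a space of dimension
$$\binom{4ps+p}{p}\le(5es)^p<(14s)^p.$$
So some nonzero signed measure $\sigma_0$ on $S$ annihilates all of them. Rescale and translate so that an atom of largest absolute mass lies at the origin and has mass $+1$. Now $S$ lies in the ball of radius $\rho=28s\Delta$ about the origin.

Since $s$ is odd,
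$$F(y)=\Big(\frac{\mathsf T_s(\|y\|/\rho)}{s\|y\|/\rho}\Big)^{2p}$$
is a polynomial in $y$ of degree at most $2ps$. It satisfies $F(0)=1$, and $0\le F(y)\le(28\Delta/\|y\|)^{2p}$ on $S\setminus\{0\}$.

The measure $\sigma=F\sigma_0$ annihilates all polynomials of degree at most $2ps$, and it has mass $1$ at the origin. By Lemma 10, its total variation is at most $1+7840^p$. Its positive and negative parts therefore have equal mass, which is at most $e^{9p}\le k$.

Normalize these parts to probability measures $\nu_\pm$. They are supported on disjoint subsets of $S$, so the corresponding mixtures are $\Delta$-separated and satisfy $H_\pm$. By Lemma 11,
$$\|\gamma\star(\nu_+-\nu_-)\|_{L^1}^2\le4\sum_{i>2ps}\frac{\rho^{2i}}{i!}\le4\sum_{i>2ps}\Big(\frac{392\,e\,s\Delta^2}{p}\Big)^i\le4e^{-2ps},$$
because $392e/3000<1/e$. The total variation distance is at most $e^{-ps}$, and so $n^*\ge\frac13e^{ps}$. ∎

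## Appendix C. Analysis of the algorithms

### C.1 Proof of Proposition 4

We have $\ln J=O(L+\lambda L)=O(\Psi)$ and $|\mathcal T|\le2d\lambda+1$. There are thus $de^{O(\Psi)}$ candidates, and each costs $O(nd)$ operations. This gives the stated complexity.

*Every heavy center has an accurate candidate.* Fix a center $y$ of weight at least $1/(2k)$. By Lemma 3, each point of Step 1 is an anchor for $y$ with probability at least $\frac12(2k)^{-m}$. So some point is an anchor, except with probability $k^{-2}$. Fix such a point $x$ and an offset $\tau$ satisfying (4).

The vector $\mathbf K_{x,\tau}-(y-x)K_{x,\tau}$ has norm at most $M(1/T+2\sqrt d)$. By (1) and Proposition 2,
$$\frac1{T^2\Delta^2}=\Big(\frac\lambda T\Big)^2\frac{\Delta^2}{6400L^2}=O(d\Psi^2),\qquad \frac d{\Delta^2}\le d\Psi.$$
For $C_1$ large, Chebyshev's inequality and (4) show that, except with probability $k^{-2}$,
$$|\hat a|\ge\frac1{8k},\qquad \|\hat{\mathbf a}-(y-x)\hat a\|\le13\epsilon\Delta.$$
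The resulting candidate $q^*$ satisfies
$$\|q^*-y\|\le104k\epsilon\Delta\le k^{-8}\Delta.$$
There are at most $2k$ such centers. All of them have such a candidate, except with probability $4/k$.

*There are no false spikes.* By Hoeffding's inequality, a union bound and (3), except with probability $1/k$, every candidate satisfies $|\hat w(q)-\Phi(q)|\le3\epsilon$.

If $q$ is at distance at least $\Delta/4$ from every center, then $\Phi(q)\le k^{-5/2}$, and Step 3 discards $q$. Otherwise exactly one center $y$, of weight $w$, is at distance less than $\Delta/4$. The other centers contribute at most $e^{-9\lambda\Delta^2/32}\le\epsilon$ to $\Phi(q)$. Hence
$$\big|\hat w(q)-we^{-\lambda\|q-y\|^2/2}\big|\le4\epsilon. \tag{7}$$
If $q$ survives Step 3, this forces $w\ge1/(2k)$.

Two survivors belong to the same center exactly when their distance is less than $\Delta/2$. Step 4 therefore outputs exactly one survivor for each center that has any.

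*The outputs are accurate.* For a center of weight $w\ge1/(2k)$, inequality (7) gives $\hat w(q^*)\ge w-5\epsilon$. In particular, $q^*$ survives whenever $w\ge1/k$.

Let $q$ be the output belonging to a center $y$. Then $\hat w(q)\ge\hat w(q^*)$, whether or not $q^*$ survived. Combining this with (7) gives
$$|\hat w(q)-w|\le5\epsilon\le w/k,\qquad e^{-\lambda\|q-y\|^2/2}\ge1-18k\epsilon.$$
The second inequality implies $\|q-y\|\le\Delta/k$. ∎

### C.2 Proof of Proposition 7

Both $J$ and $N$ are $e^{O(\Psi)}$. Proposition 6 then gives the stated complexity.

*Starting points.* A sample from $N(y,I)$ lies within $2\sqrt d$ of $y$ with probability at least $3/4$. So a point of Step 1 lies within $\Delta/128$ of a given center of weight at least $1/k$ with probability at least
$$\frac3{4k}\Big(1+\frac{256\sqrt d}\Delta\Big)^{-d}\ge\frac3{4k}e^{-128(d+d^2/\Delta^2)}.$$
Except with probability $1/k$, every such center has a starting point this close. Assume this event, the event in Lemma 5(b), and the success of all estimates in Step 2. Together they fail with probability at most $6/k$.

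*The estimated forms.* Let $E(\alpha)=Q_1(\alpha)+\epsilon\|\alpha\|^2$ and $\hat E(\alpha)=\hat Q_1(\alpha)+\epsilon\|\alpha\|^2$. Each estimated form has error at most $\epsilon E(\alpha)$. In particular, $\hat E$ is positive definite. Since $|f|\le1$,
$$\Big|\frac{\hat Q_f(\alpha)}{\hat E(\alpha)}-\frac{Q_f(\alpha)}{E(\alpha)}\Big|\le\frac{2\epsilon}{1-\epsilon}\le3\epsilon\qquad(\alpha\ne0). \tag{8}$$

Fix a starting point $x$, and let $\alpha$ be its vector from Step 3. Then $E(\alpha)=1+O(\epsilon)$. Put $p_j=w_j|g_\alpha(y_j)|^2/E(\alpha)$. We have
$$\sum_jp_j+\frac{\epsilon\|\alpha\|^2}{E(\alpha)}=1,\qquad \Big|\hat Q_f(\alpha)-\sum_jp_jf(y_j)\Big|\le3\epsilon. \tag{9}$$

*The filter selects one center.* Suppose a center $y$ has weight $w\ge k^{-4}$ and $W_0:=W_x(y)\ge2^{-d-2}$. Let $p$ be its value among the $p_j$. We claim that
$$1-p\le20\epsilon/w+56k\epsilon. \tag{10}$$

By Lemma 5(a), $\|y-x\|<\Delta/2$. Every other center is therefore farther than $\Delta/2$ from $x$, and has $W_x(y_j)\le W_0/2$. Hence
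$$\sum_jp_jW_x(y_j)\le W_0\Big(1-\frac{1-p}2\Big).$$

For the vector $\alpha^*$ of Lemma 5(b), put $v=w|g_{\alpha^*}(y)|^2$. Then $v\ge(\sqrt w-\epsilon)^2\ge w/2$ and $E(\alpha^*)\le v+5\epsilon$. Thus
$$\frac{Q_{W_x}(\alpha^*)}{E(\alpha^*)}\ge W_0(1-10\epsilon/w).$$
By (8) and the near-optimality of $\alpha$,
$$\sum_jp_jW_x(y_j)\ge W_0(1-10\epsilon/w)-7\epsilon.$$
Comparing the two bounds and using $1/W_0\le4k$ proves (10).

*Every heavy center is detected.* Let $w\ge1/k$ and $\|x-y\|\le\Delta/128$. Then $W_0\ge2^{-d}$, and (10) gives $1-p\le76k\epsilon$. By (9),
$$\hat Q_{W_x}(\alpha)\ge pW_0-3\epsilon\ge2^{-d-1},\qquad \|\alpha\|^2\le76k\,E(\alpha)\le k^2.$$
So $x$ is accepted.

*Every accepted point gives an accurate pair.* Let $x$ be any accepted point. The centers at distance at least $\Delta/2$ from $x$ contribute at most $2^{-d-5}$ to $\sum_jp_jW_x(y_j)$. By (9), there is therefore a center $y$, necessarily unique, with $\|y-x\|<\Delta/2$ and $pW_x(y)\ge2^{-d-2}$.

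Since $p\le w\|\alpha\|^2/E(\alpha)\le2wk^2$, its weight satisfies $w\ge2^{-d-3}k^{-2}\ge k^{-4}$. So (10) applies and gives $1-p=O(k^{-6})$. By (9),
$$\hat Q_{f_{x,t}}(\alpha)=\sin\big((y_t-x_t)/\Delta\big)+O(k^{-6}).$$
Here $y_t$ is the $t$-th coordinate of $y$, and $|y_t-x_t|/\Delta<1/2$. As $\arcsin$ is $2$-Lipschitz on $[-1/2,1/2]$, we obtain
$$\|\hat y-y\|=O(\sqrt d\,k^{-6}\Delta)\le k^{-5}\Delta.$$

Finally, $w|g_\alpha(y)|^2=pE(\alpha)=1+O(k^{-6})$, so $|g_\alpha(y)|\ge1/2$. Also
$$|g_\alpha(\hat y)-g_\alpha(y)|\le Rk\cdot k^{-5}\Delta\le k^{-3}.$$
It follows that $\hat w=w(1+O(k^{-3}))$.

Every recorded pair is thus accurate for the center nearest to its starting point, and every center of weight at least $1/k$ is represented. Step 5 keeps exactly one pair for each represented center. The output is $k$-correct. ∎
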